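# Sharp Steady-State Accuracy of Circular Projection Filters and Their Order-Optimality Among Closed-Form Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic compass must summarize its belief about heading with a fixed number of variables. The circular Kalman filter uses two, and the circular projection filter with $K$ harmonics uses $2K$. We determine how accurate these filters are and whether the same number of variables could be used better. We consider a Brownian heading, observed through noisy increments and through direct observations in white noise. This problem has one dimensionless signal-to-noise parameter $s$. For every fixed $K$ and every initialization, we prove that the steady-state expected $L^1$ distance between the filter and the Bayesian posterior has exact order $\min\{s^{K+1},s^{-K}\}$. The constants depend only on $K$, and the filter needs no resetting or regularization. We also prove that every closed-form (o-minimally definable) family of densities with $d$ parameters has steady-state error at least $c\min\{s^{\lfloor d/2\rfloor+1},s^{-d/2}\}$, however its parameters are computed, where $c>0$ depends only on the family. Each circular projection filter is therefore within a constant factor of every closed-form competitor of the same dimension, simultaneously at all noise levels.

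## I. Introduction

An animal that keeps track of its heading receives an unending stream of self-motion and landmark cues, but has only a small circuit in which to store what they imply. The circuit might hold a single angle, an angle together with its certainty, or a richer description of its belief. To compare these designs, we need to know how close to Bayesian inference one can get with a given number of variables, and which algorithm gets there.

Kutschireiter, Rast and Drugowitsch [1] proposed a candidate. They extended projection filtering [2] to observed state increments and derived the *circular Kalman filter* (circKF), which maintains a von Mises density. They also formulated projection onto densities whose logarithm has $K$ harmonics, known as exponential Fourier or generalized von Mises densities [3], [4]. In simulations the circKF is close to a particle filter over a wide range of noise levels, and it has been used to interpret ring attractor networks [5]. Two questions remain open. How large is the error once projection errors have accumulated indefinitely? And could another representation of the same size, such as a Fourier series, a mixture or a neural code [6], [7], do substantially better?

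Existing theory addresses neighboring questions. For scalar diffusions with an injective sensor, approximate filters have been studied in the small-noise limit [8], [9], including the Gaussian projection filter [10]. There are also local error estimates for projection filters [2], [11], stability bounds for Gaussian filters [12], and error bounds for finite state spaces [13] and nearly linear models [14]. A moment filter is known to converge as its order grows [15]. On the circle there is a further difficulty: a filter can lose lock, and a higher-order filter can develop spurious modes. Over an infinite horizon one has to prove that it recovers. As for lower bounds, classical results exclude *exact* finite-dimensional filters in certain models [16], but do not quantify the error of approximate ones. We know of no earlier matching upper and lower bounds for the filters of [1].

Here we answer both questions for a Brownian heading in steady state, up to constants that do not depend on the noise levels. Section II describes the model and the filters. Section III proves the upper bound for each fixed order. Section IV proves the lower bound for all closed-form representations. In particular, the error of the circKF is of the order of the *square* of the lower bound for closed-form one-variable compasses.

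Our proofs draw on several known ideas. Relative entropy between exact filters was studied in [17], and entropy identities are known to survive maximum-entropy closure [18]. The interpolation property of least-squares approximation in one dimension is classical [19]. Real geometry was used for approximation lower bounds in [20].

## II. The circular filtering problem

### A. Generative model

Let $S^1=\mathbb R/2\pi\mathbb Z$ and $h(x)=(\cos x,\sin x)$. The heading $\varphi_t$, the increment observations $U_t$ and the direct observations $Y_t$ satisfy

$$
d\varphi_t=\kappa_\varphi^{-1/2}dW_t,\qquad dU_t=d\varphi_t+\kappa_u^{-1/2}dW^u_t,\qquad dY_t=\kappa_zh(\varphi_t)\,dt+\kappa_z^{1/2}dB_t. \tag{1}
$$

Here $\varphi_0$ is uniform, $W,W^u,B$ are standard Brownian motions with $B$ planar, and all four are independent. The precisions $\kappa_\varphi,\kappa_u,\kappa_z$ are arbitrary positive numbers. We write $p_t$ for the posterior density of $\varphi_t$ given $U$ and $Y$ up to time $t$. It is smooth and positive [21].

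**Remark 1.** The process $Y$ is the continuum version of the von Mises observations in [1]. There, an angle $Z$ is observed every $\Delta t$, and $\sqrt{2\kappa_z\Delta t}\,h(Z)$ is added to the natural parameters. To leading order, this vector has mean $\kappa_zh(\varphi)\Delta t$ and covariance $\kappa_z\Delta t$ times the identity. All our results concern (1).

Set $\kappa=\kappa_\varphi+\kappa_u$ and $\alpha=\kappa_u/\kappa$, and define

$$
s=\sqrt{\kappa_z(\kappa_\varphi+\kappa_u)},\qquad \varepsilon=s^{-1/2}.
$$

For a density $r$ we write $r(f)=\int fr\,dx$, $m_r=r(h)$ and $\hat r_k=r(e^{ikx})$. Primes denote derivatives in $x$.

### B. Projection filters of order $K$

Fix $K\ge1$, and let $\mathcal T_K$ be the space of real trigonometric polynomials of degree at most $K$. Let $\Pi_q$ be the orthogonal projection onto $\mathcal T_K$ in $L^2(q)$. The projection filter of order $K$ is the density $q_t\propto e^{V_t}$, where $V_t\in\mathcal T_K$ solves

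$$
dV=\frac1{2\kappa}\big(V''+\Pi_q(V'^2)\big)dt-\alpha V'\circ dU+h\cdot dY. \tag{2}
$$

Equations for log-densities are understood modulo constants. Equation (2) combines the Fisher projection of [1] with the exact conjugate update for direct observations. For $K=1$ it is the circKF in natural parameters.

### C. Removing the increments

The process $\varphi_t-\alpha U_t$ is a Brownian motion with variance rate $1/\kappa$, independent of $U$. Rotate the heading, both densities and the increments $dY_t$ by $-\alpha U_t$. This removes the $dU$ term from (2) and leaves a system independent of $U$. After rescaling time and $Y$, and setting $v=\varepsilon^2V$, it reads

$$
d\varphi=\varepsilon\,dW,\qquad dY=h(\varphi)\,dt+\varepsilon\,dB,\qquad dv=\tfrac12\big(\varepsilon^2v''+\Pi_q(v'^2)\big)dt+h\cdot dY. \tag{3}
$$

We use this form in the proofs. Both $r=p$ and $r=q$ satisfy

$$
dr=\tfrac{\varepsilon^2}2\,rP_r\,dt+\varepsilon^{-1}r\,(h-m_r)\cdot d\nu^r,\qquad d\nu^r=\varepsilon^{-1}(dY-m_r\,dt), \tag{4}
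$$

with $P_p=p''/p$ and $P_q=\Pi_q(q''/q)$. The innovation $\nu^p$ is a Brownian motion in the observation filtration. Since $\Pi_q$ is self-adjoint,

$$
q(fP_q)=q\big((\Pi_qf)''\big). \tag{5}
$$

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$. The following lemma is proved in Appendix A.

**Lemma 1.** *(a) From any initial value, (3) has a unique solution for all time. (b) For every positive continuous density $q$ and every $f\in C^{2K}(S^1)$,*

$$
\|\Pi_qf\|_\infty\le C\|f\|_{C^{2K}}.
$$

The constant in (b) does not depend on $q$. This lets us control the filter even when its Fisher matrix is almost singular.

## III. Accuracy of the projection filter

**Theorem 1.** *For every $K\ge1$ there is a constant $C_K$ such that, for all precisions in (1) and every $V_0\in\mathcal T_K$,*

$$
\limsup_{t\to\infty}\mathbb E\|p_t-q_t\|_1\le C_K\min\{s^{K+1},s^{-K}\}.
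$$

Since $\|p-q\|_1\le2$, it suffices to treat sufficiently small and sufficiently large $s$.

### A. Weak observations

In this subsection we rescale time so that $d\varphi=dW$. By (4) and (5),

$$
d\hat r_k=-\tfrac{k^2}2\hat r_k\,dt+s\,\Gamma_k(r)\cdot d\nu^r,\qquad \Gamma_k(r)=r(e^{ikx}h)-\hat r_km_r. \tag{6}
$$

This holds for all $k\ge1$ if $r=p$, and for $1\le k\le K$ if $r=q$. Here $d\nu^q=d\nu^p+s(m_p-m_q)dt$ and $|\Gamma_k(r)|\le|\hat r_{k-1}|+|\hat r_k|+|\hat r_{k+1}|$. Let $r_{\le L}$ denote the Fourier truncation of $r$ at degree $L$.

*Proof of Theorem 1 for small $s$.* Put $\beta_k=\sup_t\sup_{j\ge k}\mathbb E|\hat p_j(t)|^2$, so that $\beta_0=1$. Since $p_0$ is uniform, (6) and the Itô isometry give $\beta_k\le9s^2\beta_{k-1}$. Hence, for $s\le1/6$,

$$
\mathbb E|\hat p_k|^2\le(3s)^{2k},\qquad \mathbb E\|p-p_{\le L}\|_1\le C_Ls^{L+1}. \tag{7}
$$

For the projection filter, let $\rho=\max_{1\le k\le K}|\hat q_k|^{1/k}$. We claim that

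$$
\|q-q_{\le K}\|_1\le C\rho^{K+1}. \tag{8}
$$

Only small $\rho$ needs an argument. By the inverse function theorem, $q$ is then a convergent power series in $\hat q_1,\dots,\hat q_K$ and their conjugates, with coefficients in $C(S^1)$. By rotation equivariance, the coefficient of $\prod_k\hat q_k^{\,a_k}\overline{\hat q_k}^{\,b_k}$ is a multiple of $e^{-ijx}$ with $j=\sum_kk(a_k-b_k)$. So only monomials with $\sum_kk(a_k+b_k)\ge K+1$ contribute to $q-q_{\le K}$, which proves (8).

It follows that $|\Gamma_k(q)|\le C\rho^{k-1}$ for $k\le K$. Let $n=(K+1)!$ and $\Phi=\sum_{k=1}^K|\hat q_k|^{2n/k}$, which is comparable to $\rho^{2n}$. By Itô's formula and Young's inequality, the drift of $\Phi$ is at most

$$
-2\Phi+Cs^2\rho^{2n-2}\le-\Phi+Cs^{2n}.
$$

Thus $\limsup_t\mathbb E\rho^{2n}\le Cs^{2n}$.

Finally, let $\Delta^2=\sum_{k=1}^K|\hat q_k-\hat p_k|^2$. Subtracting the two versions of (6) gives

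$$
\tfrac d{dt}\mathbb E\Delta^2\le-(1-Cs^2)\,\mathbb E\Delta^2+Cs^2\,\mathbb E\big(|\hat q_{K+1}|^2+|\hat p_{K+1}|^2\big).
$$

For small $s$, therefore, $\limsup_t\mathbb E\Delta^2\le Cs^{2K+4}$. Together with (7) and (8), this proves the bound $Cs^{K+1}$. ∎

### B. Strong observations: the locked regime

Now let $\varepsilon$ be small. At $\varepsilon=0$ and $\varphi=0$, the stationary equation without projection is $v'^2/2=1-\cos x$. It is solved on $(-\pi,\pi)$ by $4\cos(x/2)$.

Let $J_\mu f$ be the element of $\mathcal T_K$ whose derivatives of orders $0,\dots,2K$ at $\mu$ agree with those of $f$. Define

$$
\bar v=J_0\big(4\cos(x/2)\big)=4\sum_{j=0}^K\binom{1/2}{j}\big(-\sin^2(x/2)\big)^j.
$$

All terms with $j\ge1$ are nonpositive. So $\bar v$ has a unique maximum at $0$, where $\bar v''(0)=-1$.

For $w\in\mathcal T_K$, let $w_k$ be its $k$th Taylor coefficient at $0$ in the variable $\zeta=\tan(x/4)$. Then $\|w\|^2=\sum_{k=1}^{2K}w_k^2$ defines a norm modulo constants. Put

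$$
D(v)=\min_\psi\|v(\cdot+\psi)-\bar v\|.
$$

We call a filter *locked* if $D(v)\le\delta_0$, where $\delta_0>0$ is a sufficiently small constant depending only on $K$. Write $H(r|g)=r(\log(r/g))$, and write $H(r)$ for the entropy relative to the uniform density.

**Lemma 2.** *Let $g\propto e^{v/\varepsilon^2}$ be a projection filter of order $K$. Let $r$ be the posterior or another projection filter of order $K$, driven by the same $Y$. Work in a filtration and under a measure for which $\nu^r$ is a Brownian motion up to a stopping time $\tau$. For small $\varepsilon$:*

*(a) Before $\tau$, whenever $g$ is locked,*

$$
dH(r|g)\le\big[-cH(r|g)+C\varepsilon^{4K-2}(\varepsilon+D(v))^2\big]dt+dM,
$$

*where $M$ is a local martingale.*

*(b) For $t\ge1$ and any initial value, $\mathbb E[H(r_t);\tau>t]\le C\varepsilon^{-2}$. If $g$ is locked, then $H(r|g)\le H(r)+C\varepsilon^{-2}$.*

The proof is in Appendix B. There we also show that, for $v=\bar v+w$ with $\|w\|\le\delta_0$,

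$$
\Pi_q(v'^2/2)=1-\cos x+J_0(\bar v'w')+O(\varepsilon^2+\|w\|^2). \tag{9}
$$

Now set $w(t)=v_t(\cdot+\varphi_t)-\bar v$. We have $\bar v'=-2\sin(x/2)+O(x^{2K+1})$ and $-2\sin(x/2)\,\partial_x=-\zeta\partial_\zeta$. So (3) and (9) give, while $\|w\|\le\delta_0$,

$$
dw_k=\big[-kw_k+O(\varepsilon^2+\|w\|^2)\big]dt+\varepsilon\,h_k\cdot d\tilde B+\varepsilon(\bar v'+w')_k\,dW,\qquad 1\le k\le2K. \tag{10}
$$

Here $\tilde B$ is a planar Brownian motion independent of $W$. The Taylor coefficients $h_k\in\mathbb R^2$ are all nonzero, because

$$
e^{ix}=\Big(\frac{1+i\zeta}{1-i\zeta}\Big)^2=1+4\sum_{k\ge1}k(i\zeta)^k. \tag{11}
$$

For small $\delta_0$, the drift of $\|w\|^2$ is at most $-\|w\|^2+C\varepsilon^2$, and its quadratic variation has rate at most $C\varepsilon^2\|w\|^2$. Hence there is $a>0$ such that, while $\|w\|\le\delta_0$,

$$
\Phi=e^{a\|w\|^2/\varepsilon^2}\quad\text{has drift at most}\quad-\Phi+C. \tag{12}
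$$

If $\|w(0)\|\le\rho_0<\rho_1\le\delta_0$, optional stopping gives

$$
\mathbb P\Big(\sup_{t\le T}\|w(t)\|\ge\rho_1\Big)\le\big(e^{a\rho_0^2/\varepsilon^2}+CT\big)e^{-a\rho_1^2/\varepsilon^2}. \tag{13}
$$

### C. Recovery after loss of lock

By (13), lock is lost at a rate of at most $e^{-c/\varepsilon^2}$. The constant $c$ may be very small, so we need recovery to be more likely than any such exponential.

**Proposition 1.** *For every $\gamma>0$ there is $\varepsilon_0(\gamma,K)>0$ such that, for $\varepsilon\le\varepsilon_0$ and every initial state $(v_0,\varphi_0)$,*

$$
\mathbb P\big(\|w(t)\|\le\delta_0/2\text{ for some }t\le2/\varepsilon\big)\ge e^{-\gamma/\varepsilon^2}.
$$

The proof, in Appendix C, has two stages. First, the heading moves in small steps toward the mass of the filter, and Lemma 1(b) shows that this mass cannot retreat. Second, the observations behave as the filter expects them to, and Lemma 2 shows that all its parameters are then restored.

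*Proof of Theorem 1 for large $s$.* Let $c_0=a\delta_0^2/4$ and $T=e^{c_0/\varepsilon^2}$. Fix $u\ge T$, and let $\sigma$ be the first time after $u-T$ at which $\|w\|\le\delta_0/2$. Apply Proposition 1 with $\gamma=c_0/2$ on consecutive intervals of length $2/\varepsilon$. This gives $\mathbb P(\sigma>u-T/2)\le e^{-c_0/\varepsilon^2}$.

By (13), the probability that $\|w\|$ reaches $\delta_0$ during $[\sigma,\sigma+2T]$ is at most $Ce^{-3c_0/\varepsilon^2}$. Consider the event that $\sigma\le u-T/2$ and that $\delta_0$ is not reached during $[\sigma,u]$. By (12), the expectation of $\Phi_u$ on this event is at most $e^{-T/2}T+C$. Therefore, for all $u\ge T$,

$$
\mathbb P\Big(\sup_{[u,u+T]}\|w\|\ge\delta_0\Big)\le2e^{-c_0/\varepsilon^2},\qquad \mathbb E\min\{1,\|w(u)\|^2\}\le C\varepsilon^2. \tag{14}
$$

Let $t\ge T+1/\varepsilon$, and let $\tau$ be the first time after $t-1/\varepsilon$ at which $D(v)\ge\delta_0$. This is a stopping time of the observations, and $D(v)\le\|w\|$. Lemma 2 with $r=p$ and $g=q$, together with (14), gives

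$$
\mathbb E[H(p_t|q_t);\tau>t]\le C\varepsilon^{-2}e^{-c/\varepsilon}+C\varepsilon^{4K}.
$$

By Pinsker's inequality and (14),

$$
\mathbb E\|p_t-q_t\|_1\le C\varepsilon^{2K}+2\mathbb P(\tau\le t)\le Cs^{-K}.\qquad∎
$$

## IV. Optimality among closed-form representations

### A. The lower bound

Some restriction on competing representations is necessary, since a single real number can encode an entire density. We use a restriction that admits the usual finite formulas.

A *closed-form family of dimension $d\ge1$* consists of the densities

$$
g_{\theta,\lambda}(x)\propto G(x,\theta,\lambda),\qquad x\in[0,2\pi),\quad\theta\in\mathbb R^d,\quad\lambda\in\mathbb R^N,
$$

where $G\ge0$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ [22]. Only parameters with $0<\int G\,dx<\infty$ are used.

This covers every $G$ given by a finite formula in arithmetic operations, $\exp$, $\log$, case distinctions by inequalities, and analytic functions restricted to compact boxes. Examples are generalized von Mises densities, their finite mixtures, nonnegative truncated Fourier series and histograms. Neural decoders of fixed size with sigmoid or rectifier units are also included.

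The vector $\theta$ is the state of the filter and may depend on the data in any way. The design parameters $\lambda$ may be tuned to the noise levels and to time, but not to the data.

**Theorem 2.** *For every closed-form family of dimension $d$ there is $c_G>0$ such that, for all precisions in (1),*

$$
\liminf_{t\to\infty}\ \inf_\lambda\ \mathbb E\inf_\theta\|p_t-g_{\theta,\lambda}\|_1\ \ge\ c_G\min\{s^{\lfloor d/2\rfloor+1},s^{-d/2}\}.
$$

The projection filter of order $K$ takes values in a closed-form family of dimension $2K$. Combining the two theorems gives the following.

**Corollary 1.** *In model (1), the lower and upper limits of $\mathbb E\|p_t-q_t\|_1$ as $t\to\infty$ both lie between positive multiples of $\min\{s^{K+1},s^{-K}\}$, with constants depending only on $K$. For every closed-form family with $d\le2K$, they are at most $C_K/c_G$ times the left-hand side in Theorem 2, at all noise levels.*

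**Example 1 (The value of representing certainty).** The steady-state error of the circKF has exact order $\min\{s^2,s^{-1}\}$. Consider a compass that stores only an angle and reads it out through any closed-form bump, with a width tuned to the noise levels. Its error in the posterior is at least of order $\min\{s,s^{-1/2}\}$. The error of the circKF is of the order of the square of this bound, and no closed-form use of two variables has a better order.

### B. Proof of the lower bound

We show that the posterior fluctuates in more than $d$ directions, each with amplitude at least the claimed error. These amplitudes can differ by many orders of magnitude. Definability allows us to rescale each direction separately.

**Lemma 3.** *Let $A_n\subset\mathbb R^m$ be fibers of one definable family, each of dimension at most $d<m$. Then $\{z:\operatorname{dist}(z,A_n)\to0\}$ has empty interior.*

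*Proof.* We use the uniform parametrization theorem [23, Section 5]. It states that the part of each fiber in a fixed cube is covered by a bounded number of images of unit cubes of dimension at most $d$, under maps with uniformly bounded first derivatives. The $\eta$-neighborhood of this part therefore has volume $O(\eta)$, uniformly in $n$. Apply Fatou's lemma and let $\eta\to0$. ∎

For $\Theta=(\vartheta_1,\dots,\vartheta_m)\in\mathbb C^m$, define a density $p^\Theta$ as follows. Start from the uniform density. For $j=1,\dots,m$, multiply by $\exp(\vartheta_je^{-ix}+\bar\vartheta_je^{ix})$, apply the heat operator $e^{\partial_x^2/2}$, and normalize.

On $\mathbb C^{L+1}$, with coordinates indexed by $0,\dots,L$, let $S$ be the shift given by $(Sb)_0=0$ and $(Sb)_k=b_{k-1}$. Let $Q=\operatorname{diag}(e^{-k^2/2})$, and put

$$
b(\Theta)=Qe^{\vartheta_mS}\cdots Qe^{\vartheta_1S}(1,0,\dots,0)^\top.
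$$

**Lemma 4.** *For every $L\ge1$ there is $m$ such that each of the maps $\Theta\mapsto(b_k(\Theta))_{k=1}^L$ and $\Theta\mapsto(\hat p^\Theta_k)_{k=1}^L$ has real rank $2L$ somewhere.*

The proof is in Appendix D.

*Proof of Theorem 2.* Add a rotation angle to $\lambda$. Since $U$ is independent of the reduced system (3), it suffices to treat that system.

Suppose the theorem fails. Then there are $s_n$, $\lambda_n$ and times $t_n$, which we may take as large as we like, along which the error is of smaller order than the claimed rate. After passing to a subsequence, $s_n$ converges in $[0,\infty]$. We mostly suppress the index $n$.

Let $g$ be a measurable near-minimizer over $\theta$, which exists because $L^1$ is separable. We will repeatedly use a consequence of Fubini's theorem: for a random function $f$, every arc $I$ contains a deterministic point $x$ with

$$
\mathbb E|g(x)-f(x)|\le\mathbb E\|g-f\|_1/|I|. \tag{15}
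$$

In each case below we construct a map $\Psi_n$ of the values of $g$ at finitely many such points, unchanged when $g$ is multiplied by a constant. It is either affine in the logarithms of these values or a vector of ratios of linear forms in them. Treating its coefficients and the points as parameters, we see that the sets

$$
A_n=\{\Psi_n(G(\cdot,\theta,\lambda_n)):\theta\in\mathbb R^d,\ \Psi_n\text{ is defined}\}
$$

are fibers of one definable family and have dimension at most $d$. We will contradict Lemma 3.

*Case 1: $s_n\to\infty$.* Choose $K$ with $2K\ge d+1$, and start the order-$K$ filter $q$ from the uniform density. By rotational symmetry, $(p_t(\cdot+\varphi_t),w(t))$ is independent of $\varphi_t$. Choosing the best value of the rotation angle in $\lambda$, we may therefore work in the frame $\varphi_t=0$. By Theorem 1, $\mathbb E\|g-q\|_1=o(\varepsilon^d)$.

By (14), $\xi=w/\varepsilon$ is tight. Integrating (10) over $[t-1,t]$ gives

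$$
\xi_k(t)=e^{-k}\xi_k(t-1)+\int_{t-1}^te^{-k(t-u)}\big(h_k\cdot d\tilde B_u+(\bar v')_k\,dW_u\big)+o_P(1).
$$

The integrals form a Gaussian vector with a fixed law, independent of the past. It is nondegenerate, since by (11) the functions $u\mapsto e^{-ku}h_k$ are linearly independent. Hence $\xi$ lies in any given open ball with probability bounded away from zero for large $n$.

For $|x|=O(\varepsilon)$, we have

$$
\log q(x)-\varepsilon^{-2}\bar v(x)=\text{const}+\sum_{k=1}^{d+1}\varepsilon^{k-1}\xi_k\,(\zeta/\varepsilon)^k+O_P(\varepsilon^{d+1}),
$$

and $1/(\varepsilon q(x))$ is tight. By (15), there are points $x_j\in[2j\varepsilon,(2j+1)\varepsilon]$, $0\le j\le d+1$, at which $\log g-\log q=o_P(\varepsilon^d)$.

Interpolate $\log g-\varepsilon^{-2}\bar v$ at these points by a polynomial of degree $d+1$ in $\zeta/\varepsilon$. Let the $k$th component of $\Psi_n(g)$ be its $k$th coefficient divided by $\varepsilon^{k-1}$, for $1\le k\le d+1$. The rescaled nodes are bounded and separated, so

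$$
\Psi_n(g)=(\xi_1,\dots,\xi_{d+1})+o_P(1).
$$

Thus $\operatorname{dist}(z,A_n)\to0$ for every $z\in\mathbb R^{d+1}$, a contradiction.

*Case 2: $s_n\to0$.* Let $L=\lfloor d/2\rfloor+1$, so that $2L>d$, and use the time scale of (6). With $Z=(\nu^p_1+i\nu^p_2)/2$, let

$$
db_k=-\tfrac{k^2}2b_k\,dt+b_{k-1}\,dZ,\qquad b_0\equiv1,\quad b_k(0)=0\quad(1\le k\le L).
$$

By (6), (7) and induction on $k$, the process $b$ is bounded in $L^2$, and $s^{-k}\hat p_k-b_k\to0$ in $L^2$, both uniformly in time.

Since $d\langle Z,Z\rangle=0$, the substitution $b=e^{ZS}\tilde b$ turns this system into a linear ordinary differential equation. On a fixed interval, $b$ therefore depends continuously on the path of $Z$ in the uniform norm. Consider a path that rests for a long time and then makes steep ramps of sizes $\vartheta_1,\dots,\vartheta_m$, each followed by one unit of rest. It brings any bounded set of initial values arbitrarily close to $b(\Theta)$. Every uniform neighborhood of this path has positive Wiener measure. So $b(t)$ lies in any given neighborhood of $b(\Theta)$ with probability bounded away from zero for large $t$.

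By (7), $\mathbb E\|g-p_{\le L}\|_1=o(s^L)$. Use (15) to choose one point in each of $2L+1$ fixed disjoint closed arcs. Let $T\in\mathcal T_L$ interpolate $g$ at these points, and put $\Psi_n(g)=(s^{-k}\hat T_k/\hat T_0)_{k=1}^L$. Then $\Psi_n(g)=(b_k(t))_{k=1}^L+o_P(1)$. Hence every point $(b_k(\Theta))_{k=1}^L$ has distance tending to zero from $A_n$. By Lemma 4 these points include an open subset of $\mathbb R^{2L}$, a contradiction.

*Case 3: $s_n\to s_*\in(0,\infty)$.* Keep the same $L$ and time scale. By Lemma 4, at some $\Theta_*$ the range of the differential of $\Theta\mapsto\log p^\Theta$ contains $d+1$ functions that are linearly independent modulo constants. So there are small closed arcs $I_0,\dots,I_{d+1}$ such that, for all choices $x_j\in I_j$, the map

$$
\Theta\mapsto\big(\log p^\Theta(x_j)-\log p^\Theta(x_0)\big)_{j=1}^{d+1} \tag{16}
$$

has rank $d+1$ at $\Theta_*$. Choose $x_j^n\in I_j$ by (15) with $f=p$, and pass to a subsequence with $x_j^n\to x_j$. Put $\Psi_n(g)=(\log g(x_j^n)-\log g(x_0^n))_{j=1}^{d+1}$.

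On a fixed time interval, dividing the unnormalized posterior by $e^{h\cdot Y/\varepsilon^2}$ gives a uniformly parabolic equation whose coefficients depend continuously on $Y/\varepsilon^2$. This is the robust form of the filtering equation [21]. Its fundamental solution over the interval is positive and depends continuously on that path in the uniform norm. Hence so does the final log-posterior, uniformly in $x$ and in the initial density.

A path of rests and ramps as in Case 2 brings the log-posterior arbitrarily close to $\log p^\Theta$, from any initial density. Since $Y$ has bounded drift, each uniform neighborhood of this path has probability bounded away from zero. So every point in the image of (16) has distance tending to zero from $A_n$. This image has nonempty interior, a contradiction. ∎

## V. Conclusion

For a Brownian heading, we determined the order of the steady-state error of every circular projection filter over the whole range of noise levels. No closed-form representation of the same dimension has a better order. In this sense, projection loses only a constant factor against an ideal procedure that computes the exact posterior and then compresses it into any fixed closed-form family of the same size.

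The results have limitations. The constants depend on $K$ and on the competing family, so we obtain no bound uniform in $K$ and no ranking of filters at a particular moderate noise level. For large $s$, our proof allows a transient exponentially long in $s$ after an arbitrary initialization. The lower bound concerns the posterior density, not the accuracy of a point estimate alone. Finally, the recovery argument relies on counting zeros on the circle, so an extension to spheres or rotation groups would need a replacement for Lemma 1(b).

## Appendix

### A. Proof of Lemma 1

(a) The coefficients are smooth, so only explosion has to be excluded. Let $M=(\hat q_{j-k})_{j,k=0}^K$, which is positive definite, and let $N=\operatorname{diag}(0,\dots,K)$. By (4) and (5),

$$
dM=-\tfrac{\varepsilon^2}2(N^2M-2NMN+MN^2)\,dt+\varepsilon^{-1}\sum_{i=1}^2M_i\,d\nu^q_i,\qquad -2M\le M_i\le2M.
$$

The first term contributes $\varepsilon^2(\operatorname{Tr}(M^{-1}NMN)-\operatorname{Tr}N^2)\ge-\varepsilon^2\operatorname{Tr}N^2$ to the drift of $\log\det M$. For fixed $\varepsilon$, the remaining drift and diffusion coefficients of $\log\det M$ are bounded. So $\det M$ almost surely stays away from zero on bounded time intervals.

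On the other hand, suppose $v$ tends to infinity modulo constants. Along a subsequence, $q$ then concentrates on the maximizers of a nonconstant element of $\mathcal T_K$. There are at most $K$ of these, which forces $\det M\to0$. Hence there is no explosion.

(b) The function $f-\Pi_qf$ has at least $2K+1$ zeros. Otherwise it would change sign at an even number $2j\le2K$ of points $x_i$, and could not be orthogonal to $\prod_i\sin((x-x_i)/2)\in\mathcal T_K$.

If the bound failed, there would be $f_n\to0$ in $C^{2K}$ and densities $q_n$ with $\Pi_{q_n}f_n\to T\ne0$. By Rolle's theorem, $T$ would have at least $2K+1$ zeros counted with multiplicity. This is impossible in $\mathcal T_K$. ∎

### B. Local estimates and proof of Lemma 2

**Polynomials on a short arc.** For $\mu\in S^1$ put $y=(x-\mu)/\varepsilon$, with $|x-\mu|\le\pi$. For $T\in\mathcal T_K$, let $T_*=\max_{|y|\le1}|T|$. Write

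$$
T(\mu+x)=\sum_{j=0}^{2K}t_j\sin^j(x/2)\cos^{2K-j}(x/2).
$$

Equivalence of norms for polynomials in $\tan(x/2)/\tan(\varepsilon/2)$ gives $|t_j|\le CT_*\varepsilon^{-j}$. In particular, $|T'|\le CT_*/\varepsilon$ on $|y|\le1$. Consequently,

$$
\begin{aligned}
&|T|\le CT_*(1+|y|)^{2K}\ \text{ on }S^1,\\
&|T|\ge T_*/2\ \text{ on a subarc of }\{|y|\le1\}\text{ of length }c\varepsilon.
\end{aligned}\tag{17}
$$

**The projection residual.** Let $\sigma=\sin^2(x/2)$, and let $A(\sigma)$ be the Taylor polynomial of degree $K-1$ of $(1-\sigma)^{-1/2}$. Direct differentiation gives

$$
\bar\varrho:=\bar v'^2/2-(1-\cos x)=-2\sigma\big[1-(1-\sigma)A(\sigma)^2\big].
$$

All coefficients of $(1-\sigma)^{-1/2}$ are positive. So the bracket is positive on $(0,1]$ and vanishes to order exactly $K$ at $0$. Thus $-\bar\varrho$ is comparable to $|x|^{2K+2}$ on $[-\pi,\pi]$.

Let $g\propto e^{v/\varepsilon^2}$ be locked, and write $D=D(v)$ and $\omega=\varepsilon+D$. For small $\delta_0$, the function $v$ has a unique maximizer $\mu$, and $\|v(\cdot+\mu)-\bar v\|\le CD$. Also $v''\le-1/2$ on an arc $I$ of fixed length centered at $\mu$. Moreover, $g\le C\varepsilon^{-1}e^{-cy^2}$ everywhere and $g\ge c/\varepsilon$ on $|y|\le1$. None of these constants deteriorates when $\delta_0$ is decreased.

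Put $f=v'^2/2$ and $\varrho=f-J_\mu f$. Then

$$
\varrho(\mu+x)=\bar\varrho(x)+O(D|x|^{2K+1}).
$$

Hence $\|\Pi_g\varrho\|_{L^2(g)}\le\|\varrho\|_{L^2(g)}\le C\omega\varepsilon^{2K+1}$, and (17) gives

$$
|\Pi_g\varrho|\le C\omega\varepsilon^{2K+1}(1+|y|)^{2K}\le C\omega\varepsilon. \tag{18}
$$

The residual $R=\varepsilon^{-2}(f-\Pi_gf)=\varepsilon^{-2}(\varrho-\Pi_g\varrho)$ therefore satisfies $g(R)=0$ and

$$
|R|\le C\omega\varepsilon^{2K-1}(1+|y|)^{2K+2},\qquad R\le-c\varepsilon^{-2}|x-\mu|^{2K+2}+C\omega(1+y^2). \tag{19}
$$

**Proof of (9).** If $v=\bar v+w$, then $\mu=O(\|w\|)$. The derivatives of $f-J_0f$ of order at most $2K$ at $\mu$ are $O(\mu^2+\|w\||\mu|)$. Thus

$$
J_\mu f-J_0f=J_\mu(f-J_0f)=O(\|w\|^2).
$$

By (18), $\Pi_gf-J_\mu f=O(\varepsilon\omega)$. Finally, $J_0f=1-\cos x+J_0(\bar v'w')+O(\|w\|^2)$. These three estimates give (9).

**Proof of Lemma 2(a).** Let $\ell=\log(r/g)$ and $\mathcal I=r(\ell'^2)$. For both choices of $r$ we have $r(\ell P_r)=r(\ell'')$. For a projection filter this follows from (5), because $\ell\in\mathcal T_K$. Also $\frac{\varepsilon^2}2P_g=\frac{\varepsilon^2}2g''/g-R$. Itô's formula applied to (4), followed by integration by parts, yields

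$$
dH(r|g)=\Big[-\frac{\varepsilon^2}2\mathcal I-\frac{|m_r-m_g|^2}{2\varepsilon^2}+r(R)\Big]dt+dM. \tag{20}
$$

We use the Bakry–Émery inequality [24]. On an interval where the reference log-density has second derivative at most $-k$, it bounds relative entropy by $1/(2k)$ times relative Fisher information. Applied to $r$ and $g$ conditioned on $I$, it gives

$$
\int_Ir\ell\le\varepsilon^2\mathcal I-\log g(\mathbf 1_I)\le\varepsilon^2\mathcal I+Ce^{-c/\varepsilon^2}.
$$

On the complement of $I$ we use $-\log g\le C\varepsilon^{-2}$ and

$$
\log\sup r\le\int|r'|\le\sqrt{\mathcal I}+C\varepsilon^{-2}\le\varepsilon^2\mathcal I+C\varepsilon^{-2}.
$$

Together these bounds show that

$$
H(r|g)\le2\varepsilon^2\mathcal I+C\varepsilon^{-2}r(\mathbf 1_{I^c})+Ce^{-c/\varepsilon^2}. \tag{21}
$$

By (19), there is $c_1>0$ such that $F=R+c_1\varepsilon^{-2}\mathbf 1_{I^c}$ satisfies $F\le C\omega(1+y^2)$. By (21), there is $c_2>0$ such that the drift in (20) is at most

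$$
-2c_2H(r|g)+r(F)+Ce^{-c/\varepsilon^2}.
$$

The variational inequality for entropy gives $r(F)\le c_2H(r|g)+c_2\log g(e^{F/c_2})$. For small $\omega$, the Gaussian bound on $g$, the identity $g(R)=0$ and (19) give

$$
\log g(e^{F/c_2})\le g(F)/c_2+Cg\big(F^2e^{F_+/c_2}\big)\le C\omega^2\varepsilon^{4K-2}.
$$

This proves (a).

**Proof of Lemma 2(b).** Let $\mathcal I_0=\int r'^2/r$. By (4) and (5), the drift of $H(r)$ is

$$
-\frac{\varepsilon^2}2\mathcal I_0+\frac{1-|m_r|^2}{2\varepsilon^2}.
$$

Also $H(r)\le\log(2\pi\sup r)\le2\pi\sqrt{\mathcal I_0}$. So the nonnegative process $u^2H(r_{t-1+u})$, $0\le u\le1$, has drift at most

$$
2uH-c\varepsilon^2u^2H^2+\varepsilon^{-2}\le C\varepsilon^{-2}.
$$

Localization and Fatou's lemma give the first claim. The second follows from $-\log(2\pi g)\le C\varepsilon^{-2}$. ∎

### C. Proof of Proposition 1

Fix a small $\delta>0$. Below, $C$ does not depend on $\delta$. The notation $o(1)$ refers to $\varepsilon\to0$ with $\delta$ fixed, uniformly in the initial state. Put $\chi_\psi(x)=1-\cos(x-\psi)$, and let $\mathcal B(\psi,\rho)$ be the closed arc of radius $\rho$ about $\psi$.

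**A pathwise identity.** For a $C^1$ path $\bar Y$, let $b=(Y-\bar Y)/\varepsilon^2$ and $\tilde q\propto qe^{-b\cdot h}$. By (3), up to a constant,

$$
\partial_t\log\tilde q=\varepsilon^{-2}h\cdot\dot{\bar Y}+\tfrac{\varepsilon^2}2P_q.
$$

Apply (5) and Lemma 1(b) to the function $(\tilde q/q)(f-\tilde q(f))$. As long as $|b|\le\Lambda$, we obtain

$$
\frac d{dt}\tilde q(f)=\varepsilon^{-2}\operatorname{cov}_{\tilde q}\big(f,h\cdot\dot{\bar Y}\big)+O_\Lambda\big(\varepsilon^2\|f\|_{C^{2K}}\big). \tag{22}
$$

The error bound holds for every state of the filter.

**Stage 1: bringing heading and filter together.** Let $\eta=\sin^2(\delta/4)$. We proceed in steps of unit length, setting time and $Y$ to zero at the start of each. Suppose that at the start of a step, for some $\psi$ and some $\rho\le\pi$,

$$
|\varphi_0-\psi|\le2\delta,\qquad q_0(\mathcal B(\psi,\rho))\ge\eta/(4e^2). \tag{23}
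$$

Take $\bar Y_t=t\,h(\psi)$. Let $E$ be the event that

$$
\sup_{[0,1]}|\varphi-\psi|\le3\delta,\qquad|\varphi_1-\psi|\le\delta,\qquad\sup_{[0,1]}|b|\le1/\delta,\qquad|b_1|\le1.
$$

To bound its probability, recall a consequence of the Cameron–Martin formula. Translating a symmetric set of paths by $k$ leaves at least the fraction $\exp(-\frac12\int|\dot k|^2)$ of its Wiener measure. Apply this first to $W$, using the straight path from $\varphi_0$ to $\psi$. Then apply it to $B$ given $\varphi$, using $\dot k=(h(\psi)-h(\varphi))/\varepsilon$. Each shift costs a factor $e^{-C\delta^2/\varepsilon^2}$.

For small $\varepsilon$, the eigenfunction expansion for Brownian motion killed outside a disc gives

$$
\mathbb P\Big(\sup_{[0,1]}|B|\le\varepsilon/\delta,\ |B_1|\le\varepsilon\Big)\ge e^{-C\delta^2/\varepsilon^2}.
$$

Therefore $\mathbb P(E)\ge e^{-C\delta^2/\varepsilon^2}$.

Work on $E$ and write $\chi=\chi_\psi$. For a fixed $L$, first apply (22) with $\bar Y=0$ on $[0,L\varepsilon^2]$ to the functions $e^{-L\chi}$ and $\chi e^{-L\chi}$. For the density $\tilde q$ defined by $\bar Y_t=t\,h(\psi)$, this gives

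$$
\tilde q_{L\varepsilon^2}(\chi)=\frac{q_0(\chi e^{-L\chi})}{q_0(e^{-L\chi})}+o(1).
$$

By (23), the ratio is at most $1-\cos\rho+\eta/4+8e^2\eta^{-1}e^{-L\eta/4}$. Choose $L=L(\delta)$ so that the last term is at most $\eta/4$.

For the rest of the step, (22) gives $\frac d{dt}\tilde q(\chi)=-\varepsilon^{-2}\operatorname{var}_{\tilde q}(\chi)+o(1)$. Hence, for small $\varepsilon$,

$$
\tilde q_1(\chi)\le1-\cos\rho+\eta,\qquad e^{-2}\le q_1/\tilde q_1\le e^2. \tag{24}
$$

If $\rho+\delta/2\le\pi$, then $\cos\rho-\cos(\rho+\delta/2)\ge2\eta$. Markov's inequality gives $\tilde q_1(\mathcal B(\psi,\rho+\delta/2))\ge\eta/2$, which is trivial for larger $\rho$. One half of this arc therefore has $q_1$-mass at least $\eta/(4e^2)$. If $\rho\ge2\delta$, that half is contained in $\mathcal B(\psi\pm\delta,\rho-\delta/2)$ for the appropriate sign. So (23) holds for the next step, with the radius reduced by $\delta/2$.

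Start with $\psi=\varphi_0$ and $\rho=\pi$. After at most $2\pi/\delta$ steps we have $\rho<2\delta$. One more step and (24) give

$$
q(\chi_\varphi)\le C\delta^2. \tag{25}
$$

The whole stage succeeds with probability at least $e^{-C\delta/\varepsilon^2}$.

**Stage 2: restoring the parameters.** Restart time at a state satisfying (25), and put $T=1/\varepsilon$. Write

$$
m=m_q,\qquad u=q(\chi_\varphi)=1-m\cdot h(\varphi),\qquad\beta=m\cdot h'(\varphi).
$$

Let $\Sigma$ be the covariance matrix of $h$ under $q$, and let $\tau_1$ be the first time that $u=1$. By Girsanov's theorem there is a measure $\mathbb Q$ on paths up to time $T$ under which

$$
dY=m\,dt+\varepsilon\,d\nu^q,\qquad d\varphi=\beta\,dt+\varepsilon\,d\hat W
$$

until $\tau_1$, with independent Brownian motions $\nu^q$ and $\hat W$. After $\tau_1$ the dynamics are unchanged.

Before $\tau_1$, the $\mathbb Q$-drift of $u$ is $\varepsilon^2(1-u)-\beta^2$. The drift of $\operatorname{Tr}\Sigma=1-|m|^2$ is $\varepsilon^2|m|^2-\varepsilon^{-2}\operatorname{Tr}(\Sigma^2)$. Optional stopping gives

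$$
\mathbb Q(\tau_1\le T)+\mathbb E_{\mathbb Q}\int_0^{T\wedge\tau_1}\beta^2dt\le C\delta^2+\varepsilon,\qquad
\mathbb E_{\mathbb Q}\int_0^{T\wedge\tau_1}(\operatorname{Tr}\Sigma)^2dt\le4\varepsilon^2.
$$

Moreover, $|m-h(\varphi)|^2=u^2+\beta^2$. When $u\le1$, we also have $u\le2u-u^2=\operatorname{Tr}\Sigma+\beta^2$. For small $\varepsilon$, it follows that

$$
H(\mathbb Q|\mathbb P)=\frac1{2\varepsilon^2}\mathbb E_{\mathbb Q}\int_0^{T\wedge\tau_1}\big(|m-h(\varphi)|^2+\beta^2\big)dt\le\frac{C\delta^2}{\varepsilon^2}.
$$

The data-processing inequality then gives, for every event $A$,

$$
\mathbb Q(A)\log\frac1{\mathbb P(A)}\le\frac{C\delta^2}{\varepsilon^2}+\log2. \tag{26}
$$

Run a second order-$K$ filter $g\propto e^{v^g/\varepsilon^2}$ on the same observations, starting from $v^g_0=\bar v(\cdot-\varphi_0)$. Let $\tau_2$ be the first time that its deviation $\|w^g\|$ reaches $\delta_0/4$. By (13), $\mathbb P(\tau_2\le T)\le e^{-c/\varepsilon^2}$. By (26), $\mathbb Q(\tau_2\le T)\le C\delta^2+o(1)$.

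Apply Lemma 2 under $\mathbb Q$ with $r=q$, using (b) at time $1$ and (a) afterwards. It gives

$$
\mathbb E_{\mathbb Q}[H(q_T|g_T);\tau_1\wedge\tau_2>T]\le C\varepsilon^{4K-2}.
$$

By Markov's and Pinsker's inequalities, for small $\delta$ and $\varepsilon$ the event

$$
A=\{\tau_1\wedge\tau_2>T,\ \|q_T-g_T\|_1\le C\varepsilon^{2K-1}\}
$$

has $\mathbb Q(A)\ge1/2$. By (26), $\mathbb P(A)\ge e^{-C\delta^2/\varepsilon^2}$.

On $A$, consider $\ell=\log(q_T/g_T)\in\mathcal T_K$. Let $\ell_*$ be its maximum modulus within distance $\varepsilon$ of the mode of $g_T$, where $g_T\ge c/\varepsilon$. The second part of (17) gives $\|q_T-g_T\|_1\ge c\min\{1,\ell_*\}$, so $\ell_*\le C\varepsilon^{2K-1}$. The first part then gives $\|\ell\|_\infty\le C/\varepsilon$.

Since $v_T-v^g_T=\varepsilon^2\ell$ modulo constants,

$$
\|w(T)\|\le\delta_0/4+C\varepsilon\le\delta_0/2.
$$

For small $\varepsilon$, the two stages take time at most $2/\varepsilon$ and succeed with probability at least $e^{-C\delta/\varepsilon^2}$. Choosing $\delta\le\gamma/C$ completes the proof. ∎

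### D. Proof of Lemma 4

Let $\mathcal Z_m\subset\{b_0=1\}$ be the Zariski closure of the image of $\mathbb C^m$ under $b$. These sets are irreducible. They increase with $m$, as we see by taking $\vartheta_1=0$. So they are eventually equal to a single set $\mathcal Z$.

Each invertible map $Qe^{\vartheta S}$ sends $\mathcal Z$ into itself. By irreducibility and equality of dimensions, it sends $\mathcal Z$ onto itself. The linear maps preserving $\mathcal Z$ therefore form a complex algebraic group that contains $Q$ and all $e^{\vartheta S}$. Its Lie algebra contains

$$
Q^jSQ^{-j}=\sum_{k=1}^Le^{-j(2k-1)/2}E_{k,k-1},\qquad j\in\mathbb Z,
$$

where the $E_{k,l}$ are matrix units. By the Vandermonde determinant it contains each $E_{k,k-1}$, and by taking commutators it contains each $E_{k,0}$. The latter generate all translations of $\{b_0=1\}$, so $\mathcal Z=\{b_0=1\}$. A complex polynomial map with Zariski dense image has surjective differential somewhere. This proves the first assertion.

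For the second, expand the exponentials in the definition of $p^{\gamma\Theta}$ in powers of $\gamma$. The $k$th Fourier coefficient first appears at order $\gamma^k$, and only the factors $\vartheta_je^{-ix}$ contribute at that order. Hence $\gamma^{-k}\hat p_k^{\gamma\Theta}\to b_k(\Theta)$ as $\gamma\to0$, locally uniformly together with derivatives in $\Theta$. Full rank persists for small $\gamma>0$. ∎
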